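# The Exact Complexity of Core-Representation in Online Discussions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online discussion can be modelled as an argumentation framework with approval ballots, and summarized by a few preferred extensions. Bernreiter, Maly, Nardi and Woltran proved that it is $\Theta_2\mathsf P$-complete to decide whether $k$ extensions can represent every voter as well as the framework allows. We determine the exact complexity of this problem and of its approximate versions. For fixed $k$ and $n>k$ voters whose ballot sizes have fixed bounds summing to $B$, it is complete for the class $\mathsf{coBH}_{2(B-k)}$ of the Boolean hierarchy. One formula also gives the exact level when we permit more extensions, more unrepresented voters, or weaker representation. For unbounded ballots, it is $\Theta_2\mathsf P$-hard to tell whether one extension suffices or every voter needs her own, even in symmetric frameworks. Finally, we determine, up to an additive constant and assuming that the polynomial hierarchy does not collapse, how many SAT solver calls are needed to find admissible sets that guarantee justified representation (for $k\ge2$ and ballot size bound at least three).

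## 1 Introduction

Participation platforms collect many comments and many votes on them. A useful summary of this material consists of a few consistent positions in which the participants recognize their own. Bernreiter, Maly, Nardi and Woltran [6] formalize this task by adding approval ballots to Dung's argumentation frameworks [13]. A position is a preferred extension, and it *1-core-represents* a voter if no other preferred extension contains more of her approved arguments. They prove two theorems. First, deciding whether $k$ extensions can 1-core-represent all $n$ voters is $\Theta_2\mathsf P$-complete, even for $n=2$. Second, the rule MaxCov, which maximizes the number of perfectly represented voters, satisfies justified representation (JR), as does its greedy variant.

These theorems leave the price of a good summary open. The hardness proof uses a very long ballot, whereas real ballots are often short. It also depends on the loss of a single approved argument, so it does not exclude that a nearly perfect summary is much cheaper. Likewise, JR might be much cheaper than the rules known to provide it.

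In this paper, we settle these questions. Our contributions are as follows.

- **Exact complexity (Theorem 4).** We allow slack in the number of extensions, the number of unrepresented voters, and the degree of representation. For every nontrivial choice of these parameters and of the ballot sizes, we give an explicit number $r$ such that the resulting gap problem is $\mathsf{coBH}_{2r}$-complete. The reductions are uniform in the parameters, so the completeness theorem of [6] is a special case.
- **Hardness of approximation (Section 5).** It is $\Theta_2\mathsf P$-hard to tell whether one extension suffices or $n$ are needed. No larger gap is possible, and the result holds in symmetric frameworks. In general frameworks, a gap of $n^{1-\varepsilon}$ remains $\Theta_2\mathsf P$-hard when every voter approves one argument. In contrast, $\Theta_2\mathsf P$-hardness disappears, unless the polynomial hierarchy collapses, once we give up both a constant fraction of the voters and a constant fraction of their representation.
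- **Justified representation (Theorem 9).** For ballots of size at most $b$, we obtain JR with $\lceil\log(k^2b+1)\rceil$ calls to a SAT solver, however many voters there are. Unless the polynomial hierarchy collapses, this is optimal up to an additive constant for $k\ge2$ and $b\ge3$, while MaxCov needs $\log(nb-k)-1$ calls for $n>k$. The algorithm returns admissible sets, and every way of enlarging them to preferred extensions satisfies JR. The cost of enlarging them is not counted.

### Related Work

The closest work is [6], from which we take the model and the notions of representation. We know of no stronger complexity result for core-representation. In voting, $\Theta_2\mathsf P$-completeness goes back to the analysis of Dodgson elections [15]. Ai and Tao [1] recently proved it for the existence of committees with strong justified representation. Their candidates are listed explicitly, and their problem differs from ours.

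Our tools come from the theory of bounded queries. Wagner [19] introduced the method of proving hardness for the Boolean hierarchy through sequences of NP instances, and our membership proof is a form of the mind-change technique [5]. Chang, Gasarch and Lund [11] and Chang [10] established trade-offs between oracle queries and approximation quality for clique size and related problems. The doubly logarithmic bound in Corollary 7 is a counterpart of theirs. What we add is an exact count of the changes of answer that a representation problem can undergo, together with frameworks that attain it.

JR is due to Aziz et al. [3]. Our algorithm uses the exchange argument of [6] with a margin of $n/k^2$. This margin is familiar from local search for proportional approval voting [4] and from the degree of JR [18].

## 2 Preliminaries

Logarithms are binary unless written as $\ln$. Vectors are compared coordinatewise, and $e_i$ is the $i$-th unit vector.

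#### Argumentation

An *argumentation framework* (AF) is a finite directed graph $F=(\mathit{Arg},\mathit{Att})$ of arguments and attacks. A set of arguments is *conflict-free* if it contains no attack. It is *admissible* if, in addition, it attacks every attacker of its members. The inclusion-maximal admissible sets are the *preferred extensions*, or *viewpoints*. An AF is *symmetric* if all attacks are mutual.

#### Complexity Theory

Reductions are polynomial-time many-one reductions. A reduction to a promise problem must respect the promise. We write $\mathsf{PH}$ for the polynomial hierarchy.

For a tuple $\Phi=(\varphi_1,\dots,\varphi_q)$ of propositional formulas, let $\operatorname{top}(\Phi)$ be the largest index of a satisfiable formula, or $0$ if there is none. The problem $\mathrm{Even}_q$ asks whether $\operatorname{top}(\Phi)$ is even. It is complete for $\mathsf{coBH}_q$, the complement class of the $q$-th level $\mathsf{BH}_q$ of the Boolean hierarchy [9, 19]. Thus $\mathsf{coBH}_1=\mathsf{coNP}$ and $\mathsf{coBH}_2=\mathsf{coDP}$. The problem $\mathrm{Even}$, in which $q$ is unrestricted, is complete for $\Theta_2\mathsf P$, the class of problems solvable in polynomial time with logarithmically many $\mathsf{NP}$ queries [7, 19].

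We use two further facts. A language decidable in polynomial time with a constant number $c$ of adaptive $\mathsf{NP}$ queries lies in $\mathsf{BH}_{2^c}$ [5, 17]. If $\mathsf{coBH}_q\subseteq\mathsf{BH}_q$ for some $q\ge1$, then $\mathsf{PH}$ collapses [16].

The next lemma is a version of Kadin's hard/easy argument [16]. We include a proof because we also need it for growing $q$.

**Lemma 1.** *Let $q=q(L)\ge1$ be polynomially bounded. Suppose that, for all large $L$, a polynomial-time function $f$ maps every tuple of $q$ formulas of length $L$ to a tuple of fewer than $q$ formulas, preserving the parity of $\operatorname{top}$. Then $\mathsf{PH}$ collapses.*

*Proof.* Fix a large $L$ and let all formulas given to $f$ have length $L$. Call $(\varphi_{j+1},\dots,\varphi_q)$ a *hard suffix* if its formulas are unsatisfiable and $\operatorname{top}(f(\varphi_1,\dots,\varphi_q))<j$ for all $\varphi_1,\dots,\varphi_j$. The empty suffix, with $j=q$, is hard, and no suffix with $j=0$ is. Fix a hard suffix with $j$ minimal.

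We claim that $\psi$ is unsatisfiable iff there are $\varphi_1,\dots,\varphi_{j-1}$ with
$$\operatorname{top}\bigl(f(\varphi_1,\dots,\varphi_{j-1},\psi,\varphi_{j+1},\dots,\varphi_q)\bigr)\ge j-1 .$$
If $\psi$ is unsatisfiable, such formulas exist by the minimality of $j$. If $\psi$ is satisfiable, the left side is smaller than $j$ and has the parity of $j$, so it is at most $j-2$.

With the suffix as advice, this is an $\mathsf{NP}$ test for unsatisfiability. Hence $\mathsf{coNP}\subseteq\mathsf{NP}/\mathrm{poly}$, which collapses $\mathsf{PH}$ [20]. ∎

A *solver algorithm* is a deterministic polynomial-time algorithm that may call a SAT solver. The solver returns a satisfying assignment or reports that none exists. The algorithm must be correct whichever assignments are returned. The following is a standard argument for such witness oracles (cf. [8]).

**Lemma 2.** *Let $q$ and $c$ be constants. If a solver algorithm decides $\mathrm{Even}_q$ with at most $c$ calls, then $c\ge\log q-1$ or $\mathsf{PH}$ collapses.*

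*Proof.* Using a clock and dummy calls, we may assume that the algorithm runs in polynomial time and makes exactly $c$ calls, whatever the answers. Call a run *sound* if each positive answer comes with a satisfying assignment. Negative answers may be wrong. Read the answers of a run as a binary number $w<2^c$, with positive answers as ones and the first answer most significant.

Let $\psi_{2w+1}$ express that a sound run with number $w$ exists, and $\psi_{2w+2}$ that an accepting one exists. A sound run with the largest number has no wrong answer: otherwise, correcting the first one and continuing truthfully would give a larger number. So $\operatorname{top}(\psi_1,\dots,\psi_{2^{c+1}})$ is even iff the input is a yes-instance. If $2^{c+1}<q$, Lemma 1 applies. ∎

## 3 Representation Targets

We first recall the model of [6].

**Definition 1.** An *approval-based social AF* (ABSAF) $\mathcal S$ consists of an AF, voters $N=\{1,\dots,n\}$, and a nonempty ballot $A(i)\subseteq\mathit{Arg}$ for each $i\in N$. The *value* of a set $\pi$ of arguments is the vector $(|\pi\cap A(i)|)_{i\in N}$. Let $\mu_i$ be the maximum of $|\pi\cap A(i)|$ over all viewpoints, or equivalently over all admissible sets.

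The *core-representation* of $i$ by $\pi$ is $|\pi\cap A(i)|/\mu_i$, or $1$ if $\mu_i=0$. We say that $\pi$ *$\alpha$-core-represents* $i$ if this number is at least $\alpha$, that is, if $|\pi\cap A(i)|\ge\alpha\mu_i$. An *outcome* is a nonempty set of viewpoints, and it represents each voter as well as its best member for her does.

The problem 1-Core-Representability asks whether some outcome of size at most $k$ 1-core-represents every voter. It can be relaxed in three ways.

**Definition 2.** A *target* is a triple $\tau=(k,u,\alpha)$ with integers $k\ge1$, $u\ge0$ and a rational $\alpha\in(0,1]$. An ABSAF *meets* $\tau$ if some outcome of size at most $k$ $\alpha$-core-represents all but at most $u$ voters.

If $k+u\ge n$, the target is always met, since $k$ voters can be given their own best viewpoints. We exclude this trivial case.

**Definition 3.** A *setting* $\Gamma$ consists of positive integers $b_1,\dots,b_n$, written in unary, and targets $\tau=(k,u,\alpha)$ and $\tau'=(k',u',\alpha')$ with
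$$k\le k',\qquad u\le u',\qquad \alpha\ge\alpha',\qquad k'+u'<n .$$
In the promise problem $\mathrm{Gap}[\Gamma]$, the input is an ABSAF with $n$ voters and $|A(i)|\le b_i$ for all $i$. It is a yes-instance if it meets $\tau$, and a no-instance if it does not meet $\tau'$.

For $\tau=\tau'$ this is an ordinary decision problem. Its complexity, and that of the gap versions, is governed by the following number.

**Definition 4.** For a setting $\Gamma$, put $s=k+u$ and $d=k'+u'+1-s$. Define
$$m_0=0,\qquad m_{c+1}=\left\lfloor\frac{\lceil\alpha m_c\rceil}{\alpha'}\right\rfloor+1,\qquad h_i=\max\{c: m_c\le b_i\}.$$
The *depth* of $\Gamma$ is
$$r(\Gamma)=\max\Bigl\{j\ge1:\ \sum_{i\in N}\min(h_i,j)\ge s+jd\Bigr\}.$$

Note that $m_{c+1}$ is the least integer $m$ with $\alpha'm>\lceil\alpha m_c\rceil$. The sequence is strictly increasing and $m_1=1$. As $n\ge s+d$, the value $j=1$ qualifies. Hence $1\le r(\Gamma)\le\sum_i h_i/d\le\sum_i b_i$.

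Two cases have closed forms. If $\tau=\tau'=(k,0,1)$, then $d=1$ and $h_i=b_i$, and
$$r(\Gamma)=\sum_{i\in N}b_i-k. \tag{1}$$
If all $b_i$ are equal, so that all $h_i$ have a common value $h$, then
$$r(\Gamma)=\left\lfloor\frac{nh-s}{d}\right\rfloor\ge h. \tag{2}$$
In both cases, the stated number is the largest $j$ with $\sum_i h_i\ge s+jd$. It is at least every $h_i$ because $n\ge s+d$, so it qualifies in Definition 4.

**Example 1.** Take two voters, $k=k'=1$ and $u=u'=0$. With one approval each and $\alpha=\alpha'=1$, the depth is $1$. Indeed, the answer is negative iff each approved argument lies in some viewpoint but no viewpoint contains both. With $100$ approvals each, the depth is $199$. If we then lower $\alpha'$ to $1/2$, we get $m_c=2^c-1$ and $h=6$, and the depth falls to $11$.

For our lower bounds we prescribe the values of all viewpoints. A *pattern* is an integer vector $p$ with $0\le p_i\le b_i$, labelled with a *stage* in $\{1,\dots,q\}$. Given $\Phi=(\varphi_1,\dots,\varphi_q)$, a pattern is *available* if its stage is at most $\operatorname{top}(\Phi)$. The following construction adapts the usual encoding of propositional logic in AFs (cf. [12]).

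**Lemma 3.** *Given $\Phi$, numbers $b_1,\dots,b_n$ in unary, and a list of patterns, one can construct in polynomial time an ABSAF with the following properties.*

1. *The AF has no directed odd cycle, and the ballots are conflict-free and pairwise disjoint, with $|A(i)|=b_i$.*
2. *The values of the viewpoints are exactly the zero vector and the available patterns.*
3. *Every admissible set can be enlarged to a viewpoint in polynomial time.*
4. *From a viewpoint with nonzero value, one can read off a listed pattern equal to this value and an index $j$, at least the stage of that pattern, such that $\varphi_j$ is satisfiable.*

*Proof.* Build a Boolean circuit with outputs $a_{i,1},\dots,a_{i,b_i}$ for each voter $i$. Its input encodes a position in the list, an index $j$, and a truth assignment. The input is *valid* if the position holds a pattern $p$ of stage at most $j$ and the assignment satisfies $\varphi_j$. In that case, $a_{i,c}$ is true iff $c\le p_i$. On invalid inputs, of which we reserve at least one, all outputs are false. We use only NOR gates, and we make the outputs distinct gates that feed no other gate.

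For each input bit $z$, create mutually attacking arguments $z$ and $\bar z$. For each gate, create an argument attacked by the bits and gates that feed it. Let $A(i)=\{a_{i,1},\dots,a_{i,b_i}\}$. This gives property 1.

For an input $w$, let $E_w$ be the set of true arguments, where $\bar z$ is true iff $z$ is false. An argument is true iff none of its attackers is. So $E_w$ is conflict-free and attacks every other argument, and hence is preferred.

Now let $S$ be admissible, and let $w$ make $z$ true iff $z\in S$. We claim that members of $S$ are true and arguments attacked by $S$ are false. For $z$ and $\bar z$, this follows from conflict-freeness. For gates, use induction in topological order. If a gate lies in $S$, all its attackers are attacked by $S$, so they are false and the gate is true. If a gate is attacked by $S$, it has a true attacker and is false.

Thus $S\subseteq E_w$, and the viewpoints are exactly the sets $E_w$. Properties 2–4 follow. ∎

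## 4 Perfect and Approximate Representation

We can now state the main result.

**Theorem 4.** *For every setting $\Gamma$ of depth $r$, the problems $\mathrm{Gap}[\Gamma]$ and $\mathrm{Even}_{2r}$ reduce to each other. Both reductions run in polynomial time even if $\Gamma$ is part of the input. In particular, $\mathrm{Gap}[\Gamma]$ is $\mathsf{coBH}_{2r}$-complete for fixed $\Gamma$.*

*Moreover, the hardness reduction produces AFs without directed odd cycles and disjoint, conflict-free ballots. Each no-instance it produces has $k'+u'+1$ voters, no two of whom are $\alpha'$-core-represented by the same viewpoint.*

The intuition is as follows. Imagine discovering the viewpoints one after another, so that our estimate of $\mu$ grows. An outcome that seemed to meet $\tau$ can be repaired to meet $\tau'$ unless the estimates of at least $d$ voters have since grown substantially. For voter $i$, such growth can occur at most $h_i$ times. The depth counts how often the answer can therefore turn negative.

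*Proof of Theorem 4 (Membership).* For integer vectors $x\le y$, say that voter $i$ *jumps* from $x$ to $y$ if $\alpha'y_i>\lceil\alpha x_i\rceil$. A *ladder* of length $j\ge1$ is a sequence of integer vectors
$$0=x^0\le x^1\le\dots\le x^j\le\mu$$
in which at least $s+d$ voters jump in the first step and at least $d$ jump in each later step.

By induction, a voter's entry is at least $m_c$ after $c$ jumps. So voter $i$ jumps at most $\min(h_i,j)$ times. The ladder contains at least $s+jd$ jumps, and therefore $j\le r$.

Call a vector $x$ *served* if there are admissible sets $\pi_1,\dots,\pi_k$ such that $\max_\ell|\pi_\ell\cap A(i)|\ge\alpha x_i$ for all but at most $u$ voters. For $1\le j\le r$, consider the statements

- $Q_{2j-1}$: there is a ladder of length $j$;
- $Q_{2j}$: there is a ladder of length $j$ whose last vector is served.

These are $\mathsf{NP}$ statements, because $x^j\le\mu$ is certified by one admissible set per voter and admissibility can be checked in polynomial time. Encode them as a tuple $\Phi$ of $2r$ formulas. We must show that $\operatorname{top}(\Phi)$ is even if $\mathcal S$ meets $\tau$, and that $\mathcal S$ meets $\tau'$ if $\operatorname{top}(\Phi)$ is even.

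Suppose first that there is no ladder, so $\operatorname{top}(\Phi)=0$. Since $(0,\mu)$ is not a ladder, at most $s+d-1=k'+u'$ voters have $\mu_i>0$. Giving up to $k'$ of them their own best viewpoints meets $\tau'$. Both implications hold.

Otherwise, let $j$ be the maximum length of a ladder, so that $\operatorname{top}(\Phi)\in\{2j-1,2j\}$. If $\mathcal S$ meets $\tau$, then $\mu$ is served. Replacing the last vector of a longest ladder by $\mu$ preserves all jumps, so $Q_{2j}$ holds.

Conversely, suppose that $Q_{2j}$ holds with last vector $x$. By the maximality of $j$, at most $d-1$ voters jump from $x$ to $\mu$. Enlarge the $k$ sets serving $x$ to viewpoints. A voter who does not jump and is not among the at most $u$ exceptions has at least
$$\lceil\alpha x_i\rceil\ge\alpha'\mu_i$$
approved arguments in one of these viewpoints. At most $u+d-1=u'+(k'-k)$ voters remain. Giving up to $k'-k$ of them their own best viewpoints meets $\tau'$. ∎

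*Proof of Theorem 4 (Hardness).* Let $\Phi=(\varphi_1,\dots,\varphi_{2r})$.

**Step 1: scheduling the jumps.** We construct sets $D_1,\dots,D_r\subseteq N$ with $|D_1|=s+d$ and $|D_j|=d$ for $j\ge2$, such that voter $i$ lies in at most $h_i$ of them. We use the greedy procedure known from the Gale–Ryser theorem. Give voter $i$ capacity $c_i=h_i$. Choose the sets in order, each time taking the required number of voters with the largest capacities and lowering their capacities by one.

We maintain the invariant that, when $j$ sets remain to be chosen, $\sum_i\min(c_i,j)$ is at least their total size. Initially this holds by the definition of $r$. There are always enough positive capacities. For $D_1$, all $n\ge s+d$ capacities are positive. Later, $\sum_i\min(c_i,j)\ge jd$ forces at least $d$ of them to be positive.

To see that the invariant is preserved, suppose first that every voter with $c_i\ge j$ is chosen. Then lowering the capacities and passing from $j$ to $j-1$ decreases the sum by exactly the size of the chosen set. Otherwise, all chosen voters had $c_i\ge j$. There are at least $d$ of them and each now contributes $j-1$, which gives the required total of $(j-1)d$.

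**Step 2: the patterns.** Let $x^j_i=m_c$, where $c$ is the number of sets among $D_1,\dots,D_j$ that contain $i$. Then $x^1\le\dots\le x^r$ and $x^r_i\le b_i$.

We next define sets $I_j$ of size $s+d$ and subsets $K_j\subseteq I_j$ of size $s$. Start with $I_1=D_1$. For $j<r$, choose
$$K_j\subseteq I_j\setminus D_{j+1}\quad\text{and put}\quad I_{j+1}=K_j\cup D_{j+1}.$$
This is possible since $|D_{j+1}|=d$. Let $K_r$ be any $s$-element subset of $I_r$. For each $j\in\{1,\dots,r\}$, create the following patterns.

- *Stage $2j-1$.* For each $i\in D_j$, the pattern $x^j_i e_i$.
- *Stage $2j$.* Set aside $u$ members of $K_j$. Partition the other $n-u$ voters into $k$ blocks, each containing exactly one member of $K_j$. For each block, take the pattern with entries $\lceil\alpha x^j_i\rceil$ on the block and $0$ elsewhere.

Let $\mathcal S$ be the ABSAF given by Lemma 3.

**Step 3: correctness.** If $\operatorname{top}(\Phi)=0$, then $\mu=0$ and $\mathcal S$ meets $\tau$. Now let $\operatorname{top}(\Phi)\in\{2j-1,2j\}$ with $j\ge1$. Every available pattern is at most $x^j$, and every positive entry of $x^j$ is attained by an available pattern of odd stage. So $\mu=x^j$. If $\operatorname{top}(\Phi)=2j$, the $k$ patterns of stage $2j$ show that $\mathcal S$ meets $\tau$.

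Suppose that $\operatorname{top}(\Phi)=2j-1$. We claim that no viewpoint $\alpha'$-core-represents two members of $I_j$. Since $I_j\subseteq D_1\cup\dots\cup D_j$, all its members have $\mu_i>0$. This settles the claim for the zero vector and for patterns of odd stage.

Consider a pattern of stage $2\ell$ with $\ell<j$, and a voter $i\in I_j$ whom it $\alpha'$-core-represents. Then $i$ lies in the block of this pattern, and
$$\lceil\alpha x^\ell_i\rceil\ge\alpha'x^j_i .$$
Write $x^\ell_i=m_c$. If $i$ belonged to one of $D_{\ell+1},\dots,D_j$, we would have $x^j_i\ge m_{c+1}$, contradicting this inequality. Applying $I_{t+1}=K_t\cup D_{t+1}$ and $K_t\subseteq I_t$ for $t=j-1,\dots,\ell$, we conclude that $i\in K_\ell$. Each block contains only one member of $K_\ell$, which proves the claim.

As $|I_j|=k'+u'+1$, every outcome of size at most $k'$ fails at least $u'+1$ voters. Thus $\mathcal S$ does not meet $\tau'$. ∎

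**Corollary 5.**

1. *Fix $n>k\ge1$ and bounds $b_1,\dots,b_n$ on the ballot sizes, with sum $B$. Then 1-Core-Representability is $\mathsf{coBH}_{2(B-k)}$-complete.*
2. *For a fixed setting of depth $r$, $\mathrm{Gap}[\Gamma]$ can be solved in polynomial time with $\lceil\log(2r+1)\rceil$ adaptive $\mathsf{NP}$ queries, and not with fewer unless $\mathsf{PH}$ collapses.*

*Proof.* The first claim follows from (1). For the second, binary search finds $\operatorname{top}(\Phi)\in\{0,\dots,2r\}$ with the stated number of queries. Any smaller number $c$ satisfies $2^c\le2r$. If $c$ queries sufficed, then $\mathrm{Even}_{2r}\in\mathsf{BH}_{2^c}\subseteq\mathsf{BH}_{2r}$, and $\mathsf{PH}$ would collapse. ∎

## 5 Hardness of Approximation

We now let the ballots or the electorate grow. Recall that $n$ viewpoints always suffice to 1-core-represent all voters. The first part of the next result shows that no improvement on this trivial approximation avoids $\Theta_2\mathsf P$-hardness. Its case $n=2$, $\alpha=1$ is the hardness theorem of [6].

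**Corollary 6.**

1. *Fix $n\ge2$ and a rational $\alpha\in(0,1]$. It is $\Theta_2\mathsf P$-hard to distinguish whether one viewpoint $\alpha$-core-represents all $n$ voters, or no viewpoint $\alpha$-core-represents two of them.*
2. *Fix $\varepsilon\in(0,1)$. Even if every voter approves one argument, it is $\Theta_2\mathsf P$-hard to distinguish whether one viewpoint 1-core-represents all voters, or every outcome of size at most $n^{1-\varepsilon}$ leaves more than $n^{1-\varepsilon}$ voters with core-representation $0$.*

*Proof.* Take an instance of $\mathrm{Even}$ with $q$ formulas. Appending unsatisfiable formulas does not change $\operatorname{top}$. By Theorem 4, it is enough to give a suitable setting of polynomial size and depth at least $q$.

For part 1, take $\tau=(1,0,\alpha)$, $\tau'=(n-1,0,\alpha)$ and $b_i=\lceil2q/\alpha\rceil$. Then $m_{c+1}\le m_c+2/\alpha$, so $r\ge h\ge q$ by (2). The last sentence of Theorem 4 gives the required no-instances.

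For part 2, fix an integer $g\ge1/\varepsilon$. Take $n=(4q)^g$, $b_i=1$, $\tau=(1,0,1)$ and $\tau'=(k',k',1)$, where $k'=(4q)^{g-1}\ge n^{1-\varepsilon}$. By (2), the depth is $\lfloor(n-1)/(2k')\rfloor=2q-1$. With one approval, a voter's core-representation is $0$ or $1$. ∎

So neither giving up a constant fraction of the voters nor accepting a constant fraction of the representation removes $\Theta_2\mathsf P$-hardness. Doing both does.

**Corollary 7.**

1. *Unless $\mathsf{PH}$ collapses, the gap problem is not $\Theta_2\mathsf P$-hard on any class of pairs $(\mathcal S,\Gamma)$ with $r(\Gamma)\le|\mathcal S|^{o(1)}$.*
2. *Fix a rational $\varepsilon\in(0,1)$. For ballots of size at most $b\ge2$, meeting $(k,u,\alpha)$ can be distinguished from not meeting $(k,\,u+\lfloor\varepsilon n\rfloor,\,(1-\varepsilon)\alpha)$ with $\log\log b+O_\varepsilon(1)$ adaptive $\mathsf{NP}$ queries. Even for unbounded $b$, this problem is not $\Theta_2\mathsf P$-hard unless $\mathsf{PH}$ collapses.*

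*Proof.* For part 1, compose a reduction from $\mathrm{Even}$ with the membership reduction of Theorem 4. This maps $L$ formulas of length $L$ to $L^{o(1)}$ formulas and preserves the parity of $\operatorname{top}$. Lemma 1 applies with $q(L)=L$.

For part 2, we can accept if the second target is trivially met. Otherwise use the actual ballot sizes as the $b_i$. We have $d>\varepsilon n$ and $m_{c+1}>m_c/(1-\varepsilon)$. Hence $h_i\le1+\varepsilon^{-1}\ln b$, and the depth is at most $\varepsilon^{-1}(1+\varepsilon^{-1}\ln b)$. Now apply Theorem 4 with binary search, and part 1. ∎

Symmetric AFs without self-attacks are a natural place to look for easier instances, since their admissible sets are simply the independent sets of a graph. If the ballots are also conflict-free, then $\mu_i=|A(i)|$ and the problem lies in $\mathsf{NP}$. However, conflicting ballots occur in the data examined in [6], and with them the restriction does not help.

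**Theorem 8.** *Consider symmetric AFs without self-attacks, with unrestricted ballots. It is $\Theta_2\mathsf P$-hard to distinguish instances in which one viewpoint 1-core-represents all voters from each of the following:*

1. *for fixed $n\ge2$, instances in which no viewpoint 1-core-represents two voters;*
2. *for fixed $\varepsilon\in(0,1)$, instances in which every outcome of size at most $n^{1-\varepsilon}$ leaves more than $n^{1-\varepsilon}$ voters with core-representation at most $\varepsilon$.*

*Proof.* We use the following consequence of the PCP theorem [2, 14]. For every constant integer $\lambda\ge2$, a formula can be mapped in polynomial time to a graph whose independence number is exactly $M$ if the formula is satisfiable, and at most $M/\lambda$ otherwise. Here $M\ge1$ depends only on the length of the formula.

Let $\Phi=(\varphi_1,\dots,\varphi_{2t})$, and let $\varphi_0$ be a tautology. Apply the map to the formulas $\varphi_\ell\vee\dots\vee\varphi_{2t}$, padded to a common length. We obtain graphs $G_0,\dots,G_{2t}$, where $G_\ell$ has independence number $M$ if $\ell\le\operatorname{top}(\Phi)$, and at most $M/\lambda$ otherwise.

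Below we choose positive integer vectors $x^0\le\dots\le x^t\le\lambda x^0$. Put $D_j=\{i:x^j_i>x^{j-1}_i\}$. Create the pattern $x^j$ at stage $2j$ for $0\le j\le t$, now allowing stage $0$. For $j\ge1$ and $i\in D_j$, create the pattern $x^j_ie_i$ at stage $2j-1$.

For each pattern $p$ of stage $\ell$, take a copy of $G_\ell$. Replace each vertex by $\sum_ip_i$ pairwise non-adjacent twins, of which $p_i$ are approved by voter $i$. Join all vertices of different copies, and turn every edge into a mutual attack.

A viewpoint lies in the copy of one pattern $p$ and consists of all twins of a maximal independent set $J$ of the underlying graph. Its value is $|J|\,p$. Thus the copy of an available pattern $p$ yields values at most $Mp$, and it attains $Mp$. Every other copy yields values at most $(M/\lambda)x^t\le Mx^0$.

If $\operatorname{top}(\Phi)=2j$, then $\mu=Mx^j$, and one viewpoint has this value. If $\operatorname{top}(\Phi)=2j-1$, then each $i\in D_j$ has $\mu_i=Mx^j_i$, while viewpoints outside her own copy of stage $2j-1$ give her at most $Mx^{j-1}_i$. So each viewpoint gives all but at most one voter $i\in D_j$ core-representation at most $x^{j-1}_i/x^j_i$.

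For part 1, take $\lambda=2$ and $x^j_i=t+j$, so that $D_j=N$.

For part 2, fix an integer $\lambda\ge1/\varepsilon$ and let $n=(3t)^\lambda$. Partition $N$ into sets $D_1,\dots,D_t$ of size $n/t\ge3n^{1-\varepsilon}$. Let $x^j_i=\lambda$ on $D_1\cup\dots\cup D_j$ and $x^j_i=1$ elsewhere. If $\operatorname{top}(\Phi)=2j-1$, an outcome of size at most $n^{1-\varepsilon}$ leaves at least $2n^{1-\varepsilon}$ members of $D_j$ with core-representation at most $1/\lambda$. ∎

## 6 Justified Representation

We turn to the second theorem of [6], for now under core-representation.

**Definition 5.** A group of voters is *cohesive* if it has at least $n/k$ members and one viewpoint 1-core-represents all of them. An outcome of size at most $k$ satisfies *JR* if it 1-core-represents a member of every cohesive group. We write $\operatorname{cov}(\Omega)$ for the number of voters that $\Omega$ 1-core-represents. A *MaxCov outcome* attains the maximum $\mathrm{OPT}$ of $\operatorname{cov}$ over outcomes of size at most $k$.

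Enlarging an admissible set to a preferred extension has nothing to do with the ballots, so we separate this task from the selection. A solver algorithm *finds* an outcome with a given property if it returns $k$ admissible sets such that every way of enlarging them to viewpoints yields such an outcome. Our lower bounds apply in particular to algorithms that return viewpoints.

**Theorem 9.** *Consider ABSAFs with $n$ voters and ballots of size at most $b$.*

1. *An outcome that satisfies JR and has $\operatorname{cov}(\Omega)>\mathrm{OPT}-n/k^2$ can be found with $\lceil\log(k^2b+1)\rceil$ solver calls.*
2. *Fix $k\ge2$, $b\ge3$ and a positive multiple $n$ of $k^2$. Unless $\mathsf{PH}$ collapses, finding a JR outcome requires at least $\log(k^2(b-2))-1$ calls.*
3. *A MaxCov outcome can be found with $\lceil\log(nb+1)\rceil$ calls. For fixed $b$ and $n>k$, it requires at least $\log(nb-k)-1$ calls unless $\mathsf{PH}$ collapses.*

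*Proof of Theorem 9 (Upper bounds).* A *certificate* consists of an integer vector $x$ with $0\le x\le\mu$, witnessed by one admissible set per voter, together with admissible sets $\pi_1,\dots,\pi_k$. Its *score* is
$$\sum_{i\in N}x_i+\bigl|\{i\in N:\max_\ell|\pi_\ell\cap A(i)|\ge x_i\}\bigr| .$$
One solver call finds a certificate whose score reaches a given threshold, if there is one.

Let $\Omega$ arise by enlarging $\pi_1,\dots,\pi_k$ to viewpoints. Voter $i$ contributes at most $\mu_i+1$ to the score. Equality requires that $x_i=\mu_i$ and that $\Omega$ 1-core-represents her. Hence
$$\text{score}\le\sum_{i\in N}\mu_i+\operatorname{cov}(\Omega). \tag{3}$$
Taking $x=\mu$ and a MaxCov outcome shows that the maximum score is $\sum_i\mu_i+\mathrm{OPT}$. This is at most $n+nb$. The certificate with $x=0$ and empty sets has score $n$.

Run a binary search over the thresholds $n+tn/k^2$ for $t=0,\dots,k^2b$. With $\lceil\log(k^2b+1)\rceil$ calls, we obtain a certificate for the largest attainable threshold. Its score is less than $n/k^2$ below the maximum, so (3) gives $\operatorname{cov}(\Omega)>\mathrm{OPT}-n/k^2$. Using the thresholds $n,n+1,\dots,n+nb$ instead gives a MaxCov outcome with $\lceil\log(nb+1)\rceil$ calls.

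It remains to show that $\operatorname{cov}(\Omega)>\mathrm{OPT}-n/k^2$ implies JR. Suppose that $\Omega$ 1-core-represents no member of a cohesive group, and let $\pi$ be the viewpoint of that group. Then $\operatorname{cov}(\Omega)\le n-n/k$. So one of the $k$ listed viewpoints can be removed at a loss of at most $(n-n/k)/k$ voters. Replacing it by $\pi$ increases $\operatorname{cov}$ by at least
$$\frac nk-\frac{n-n/k}{k}=\frac n{k^2}.$$
The new outcome exceeds $\mathrm{OPT}$, a contradiction. ∎

*Proof of Theorem 9 (Lower bounds).* For MaxCov, apply the hardness reduction of Theorem 4 with $\tau=\tau'=(k,0,1)$ to an instance of $\mathrm{Even}_{2(nb-k)}$. Find a MaxCov outcome with $c$ calls, and enlarge its sets to viewpoints in polynomial time by Lemma 3. One more call asks whether some admissible set gives some voter more approved arguments than this outcome does. The answer is negative iff the target is met. By Lemma 2, $c+1\ge\log(2(nb-k))-1$ unless $\mathsf{PH}$ collapses, as claimed.

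For JR, it suffices to treat $n=k^2$, because the argument is unchanged if each voter is replaced by the same number of copies. Let $q=k^2(b-2)$ and $\Phi=(\varphi_1,\dots,\varphi_q)$. We construct an ABSAF in which every JR outcome reveals $\operatorname{top}(\Phi)$.

Identify the stages $1,\dots,q$ with the pairs $(v,c)\in N\times\{2,\dots,b-1\}$ in lexicographic order. At stage $(v,c)$, call $v$ the *pivot*, and give voter $i$ the *level*
$$x_i=\begin{cases}b&\text{if }i<v,\\ c&\text{if }i=v,\\ 1&\text{if }i>v.\end{cases}$$
Levels never decrease from one stage to the next. List the $k^2-1$ voters other than the pivot in increasing order, and cut the list into $k+1$ consecutive blocks of size $k-1$. A voter $i\ne v$ has position $i$ in this list if her level is $b$, and position $i-1$ if her level is $1$. So the number of her block depends only on $i$ and her level.

For each block $P$, create a pattern of this stage that equals $x$ on $P\cup\{v\}$ and $0$ elsewhere. Apply Lemma 3.

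Suppose that $\operatorname{top}(\Phi)\ge1$, and let $(v,c)$ be the corresponding stage. Then $\mu$ is the level vector of this stage. Its $k+1$ sets $P\cup\{v\}$ have size $k=n/k$ and are cohesive.

Consider a pattern of an earlier stage. It does not 1-core-represent $v$, whose level was lower then. If it 1-core-represents a voter $i\ne v$, then $i$ already had her present level, which is $1$ or $b$. She was therefore not the pivot of that stage. So she lay in the block of this pattern, and her block number is still the same. It follows that the pattern represents members of at most one of the $k+1$ cohesive groups. The zero vector represents nobody, since all levels are positive.

A JR outcome has at most $k$ viewpoints. It must therefore contain one whose value is neither zero nor a pattern of an earlier stage. For this viewpoint, property 4 of Lemma 3 yields the index $\operatorname{top}(\Phi)$. No viewpoint yields a larger index, and if $\operatorname{top}(\Phi)=0$, none yields an index at all.

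Thus an algorithm that finds JR outcomes also decides $\mathrm{Even}_q$ without further calls: enlarge its sets by Lemma 3 and take the largest index read off, or $0$ if there is none. Lemma 2 completes the proof. ∎

The authors of [6] also study *regular* representation, in which $\pi$ perfectly represents $i$ iff $A(i)\subseteq\pi$. JR is then defined as above with this notion in place of 1-core-representation. Here the ballot size plays no role.

**Proposition 10.** *Under regular representation, a JR outcome can be found with $\lceil\log(k+1)\rceil$ solver calls. For fixed $k$, at least $\log k-1$ calls are required unless $\mathsf{PH}$ collapses.*

*Proof.* By binary search, find the largest $t\in\{0,\dots,k\}$ for which there are $t$ disjoint groups of at least $n/k$ voters, each with an admissible set containing all its ballots. Return these sets, padded with empty sets. A group violating JR would be disjoint from all $t$ groups, contradicting the maximality of $t$.

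For the lower bound, apply Lemma 3 with $n=q=k$, $b_i=1$, and the pattern $e_j$ at stage $j$. If $\operatorname{top}(\Phi)=j\ge1$, JR for the group $\{j\}$ forces a viewpoint of value $e_j$. As before, the outcome reveals $\operatorname{top}(\Phi)$, and Lemma 2 applies. ∎

## 7 Conclusion

**Summary.** The complexity of core-representability, exact or approximate, is determined by the depth of the setting. This places every fixed setting at an exact level of the Boolean hierarchy. It also strengthens the $\Theta_2\mathsf P$-hardness theorem of [6] to the largest possible gap in outcome size, and to single-approval ballots. Justified representation is cheaper: admissible sets that guarantee it can be found with a number of solver calls independent of the number of voters. For MaxCov this is impossible unless $\mathsf{PH}$ collapses.

**Future Work.** Our targets cover the threshold versions of MaxCov and of the Egalitarian rule, but not those of other ordered weighted averages such as the Utilitarian and Harmonic rules. Their exact levels remain to be determined. Moreover, our algorithms use few solver calls on fairly large formulas. Experiments are needed to compare this approach with enumerating the preferred extensions.

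## References

[1] Y. Ai and B. Tao. Computational complexity of strong and average justified representation. arXiv:2606.29643, 2026.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.

[3] H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48, 2017.

[4] H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández, and P. Skowron. On the complexity of extended and proportional justified representation. *AAAI*, 2018.

[5] R. Beigel. Bounded queries to SAT and the Boolean hierarchy. *Theoretical Computer Science* 84, 1991.

[6] M. Bernreiter, J. Maly, O. Nardi, and S. Woltran. Combining voting and abstract argumentation to understand online discussions. arXiv:2402.05895, 2024.

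[7] S. Buss and L. Hay. On truth-table reducibility to SAT. *Information and Computation* 91, 1991.

[8] S. Buss, J. Krajíček, and G. Takeuti. On provably total functions in bounded arithmetic theories $R^i_3$, $U^i_2$ and $V^i_2$. In *Arithmetic, Proof Theory and Computational Complexity*, Oxford University Press, 1993.

[9] J. Cai, T. Gundermann, J. Hartmanis, L. Hemachandra, V. Sewelson, K. Wagner, and G. Wechsung. The Boolean hierarchy I: Structural properties. *SIAM Journal on Computing* 17, 1988.

[10] R. Chang. Bounded queries, approximations, and the Boolean hierarchy. *Information and Computation* 169, 2001.

[11] R. Chang, W. Gasarch, and C. Lund. On bounded queries and approximation. *SIAM Journal on Computing* 26, 1997.

[12] Y. Dimopoulos and A. Torres. Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science* 170, 1996.

[13] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

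[14] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM* 43, 1996.

[15] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Exact analysis of Dodgson elections: Lewis Carroll's 1876 voting system is complete for parallel access to NP. *Journal of the ACM* 44, 1997.

[16] J. Kadin. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. *SIAM Journal on Computing* 17, 1988. Erratum in volume 20, 1991.

[17] J. Köbler, U. Schöning, and K. Wagner. The difference and truth-table hierarchies for NP. *RAIRO Theoretical Informatics and Applications* 21, 1987.

[18] B. Tao, C. Zhang, and H. Zhou. The degree of (extended) justified representation and its optimization. arXiv:2412.19933, 2024.

[19] K. Wagner. More complicated questions about maxima and minima, and some closures of NP. *Theoretical Computer Science* 51, 1987.

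[20] C. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science* 26, 1983.
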